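# A Short Convergence Proof for the Newton-relaxed Non-stationary Multisplitting USAOR Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Li and Li [Journal of Internet Technology, 2019, 20(3)] stated a local convergence theorem for Newton's method with relaxed non-stationary multisplitting USAOR inner iterations. The Jacobian is assumed to be continuous at the solution and to be an H-matrix there. The splittings are continuous at the solution and compatible with the comparison matrix, and the relaxation parameters lie in explicit ranges. We give a short, self-contained proof of this theorem. One triangle inequality shows that each half-sweep is well defined and contractive, with no inequalities for inverses of M-matrices, no Perron–Frobenius theorem and no case distinction on the parameters. When the inner iteration counts are the same in every Newton step, one quadratic form then gives the exact R-factor. A missing exponent in the published rate is restored.

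**Keywords:** Nonlinear equations, Matrix multisplitting, USAOR method, H-matrix, R-factor

## 1 Introduction

We are concerned with a solution $x^*$ of the system

$$F(x)=0,\qquad F:\Omega\subset\mathbb R^N\to\mathbb R^N. \tag{1}$$

At a point $x$, Newton's method solves the linear equations

$$A(x)y=b(x),\qquad A(x)=F'(x),\quad b(x)=F'(x)x-F(x). \tag{2}$$

For large $N$, one replaces the exact solution of (2) by a few steps of a linear iteration. The local theory of such composite methods is given by Ortega and Rheinboldt [11, Chapter 10].

In 1985, O'Leary and White [10] introduced multisplittings, which allow the linear iteration to run in parallel. In 1989, Frommer and Mayer [3] proved convergence of relaxed versions for H-matrices. Non-stationary versions were treated by Mas et al. [9] and Fuster et al. [4]. Li [8] and Arnal et al. [1] combined multisplittings with Newton's method. In 2019, Zhang, Li and Li [13] took unsymmetric accelerated overrelaxation (USAOR) as the inner iteration. Their main result, [13, Theorem 3.3], is the subject of this paper.

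The proof in [13] follows the usual pattern for H-matrices. It bounds $|M^{-1}|$ by the inverse of the comparison matrix of $M$, compares inverses of M-matrices, and takes a Perron vector of a perturbed Jacobi matrix. It does this once for relaxation factors at most one and again for factors above one. The nonlinear conclusions are quoted from [8]. There are shorter ways to bound a splitting in a maximum norm, notably those of Hu [5] and Wihler [12]. To use them, one first verifies that $M$ is diagonally dominant or an H-matrix. One then estimates a quotient of row sums, or the solution of a comparison system, in terms of the parameters.

Our proof omits these stages. We leave a half-sweep $y\mapsto z$ in implicit form and bound its right-hand side using $\max\{\|y\|,\|z\|\}$. The acceleration parameter cancels, leaving

$$\|z\|\le\theta\max\{\|y\|,\|z\|\},\qquad \theta<1.$$

This gives solvability and contraction together, and attraction follows in the same norm. Both bounds for the R-factor come from a single further inequality, without a Jordan form.

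The ideas behind these steps are classical. Estimating the largest component is the textbook approach to Gauss–Seidel under diagonal dominance and underlies Hu's bound; for scaled diagonal dominance and SOR, see James and Riha [6]. Lemma 3.2 is a form of the linear convergence theorem [11, 10.1.4]. We prove it by the method of Lyapunov and Chetaev, using a rescaled Stein equation as in [2, 7]. Our contribution is the shortened argument. No result from these papers is assumed.

Absolute values and inequalities are taken entrywise, and $\mathbf 1=(1,\dots,1)^\top$. For $v>0$, put $\|y\|_v=\max_i|y_i|/v_i$, so that $\|y\|_v\le\mu$ means $|y|\le\mu v$. The induced matrix norm has the same symbol. Write $A=D-B$ with $D=\operatorname{diag}(A)$. Then $A$ is an *H-matrix* if $\langle A\rangle=|D|-|B|$ has a nonnegative inverse.

**Lemma 1.1.** *If $A$ is an H-matrix, then $D$ is nonsingular and $J=|D|^{-1}|B|$ satisfies $\rho(J)<1$. For every $r>\rho(J)$, there is $v>0$ with $Jv<rv$.*

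**Proof.** The vector $u=\langle A\rangle^{-1}\mathbf 1\ge0$ satisfies $|D|u=|B|u+\mathbf 1>0$. Hence $D$ is nonsingular, $u>0$ and $Ju<u$, so $\rho(J)\le\|J\|_u<1$. The vector $v=\sum_{j\ge0}r^{-j}J^j\mathbf 1>0$ satisfies $Jv=r(v-\mathbf 1)<rv$. ∎

## 2 The Newton-relaxed Multisplitting USAOR Iteration

Let

$$F'(x)=D(x)-L_t(x)-U_t(x),\qquad D(x)=\operatorname{diag}(F'(x)),\qquad t=1,\dots,p.$$

Usually $L_t$ is strictly lower triangular, but we shall not need this. Let $E_1,\dots,E_p$ be nonnegative diagonal matrices with sum $I$. Suppressing the argument $x$, the $t$-th *USAOR sweep* $y\mapsto y''$ for (2) consists of the two half-sweeps

$$\begin{aligned}
(D-\beta_tU_t)\,y'&=[(1-\alpha_t)D+(\alpha_t-\beta_t)U_t+\alpha_tL_t]\,y+\alpha_tb,\\
(D-\xi_tL_t)\,y''&=[(1-\eta_t)D+(\eta_t-\xi_t)L_t+\eta_tU_t]\,y'+\eta_tb.
\end{aligned}\tag{3}$$

Denote their iteration matrices by $P_t(x)$ and $Q_t(x)$, respectively.

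**Algorithm 1.** (NRNMM-USAOR method [13])

Let $l\ge1$ and $q(m,t)\ge1$ be integers. Given $x^k$, form (2) at $x=x^k$ and put $u^0=x^k$. For $m=0,\dots,l-1$, carry out (I) and (II).

(I) For $t=1,\dots,p$, apply the $t$-th sweep $q(m,t)$ times to $u^m$, obtaining $y_t$.

(II) Put $u^{m+1}=\gamma\sum_{t=1}^pE_ty_t+(1-\gamma)u^m$.

The new iterate is $x^{k+1}=\Phi(x^k):=u^l$.

Suppose that $F'(x)$ and the matrices on the left of (3) are nonsingular. Each step above fixes the solution $n(x)=x-F'(x)^{-1}F(x)$ of (2). Therefore

$$\Phi(x)-n(x)=T(x)\,(x-n(x)), \tag{4}$$

where

$$T=H_{l-1}\cdots H_0,\qquad H_m=(1-\gamma)I+\gamma\sum_{t=1}^pE_t(Q_tP_t)^{q(m,t)}. \tag{5}$$

**Remark 2.1.** If $q(m,t)$ does not depend on $m$, all $H_m$ equal one matrix $H$. With $G=(I-H)A^{-1}$, formula (4) becomes

$$x^{k+1}=x^k-[H(x^k)^{l-1}+\dots+I]\,G(x^k)F(x^k),$$

which is the form used in [13, (13)].

## 3 Convergence Analysis

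We call $x^*$ a *point of attraction* if the iterates are defined and converge to $x^*$ for all $x^0$ near $x^*$. The *R-factor* $R_1(\Phi,x^*)$ is the supremum of $\limsup_k\|x^k-x^*\|^{1/k}$ over all sequences $x^{k+1}=\Phi(x^k)$ converging to $x^*$. It does not depend on the norm.

**Lemma 3.1.** *Let $D$ be nonsingular and diagonal, let $v>0$, and suppose that $|D|^{-1}(|K|+|\tilde K|)v\le rv$. If $0\le\sigma\le\omega$ and $|1-\omega|+\omega r\le\theta<1$, then $D-\sigma K$ is nonsingular and*

$$\big\|(D-\sigma K)^{-1}[(1-\omega)D+(\omega-\sigma)K+\omega\tilde K]\big\|_v\le\theta .$$

**Proof.** Suppose that $(D-\sigma K)z=[(1-\omega)D+(\omega-\sigma)K+\omega\tilde K]y$, that is,

$$z=(1-\omega)y+D^{-1}\big\{K[\sigma z+(\omega-\sigma)y]+\omega\tilde Ky\big\}.$$

Put $\mu=\max\{\|y\|_v,\|z\|_v\}$. Since $|\sigma z+(\omega-\sigma)y|\le\omega\mu v$, we get

$$|z|\le(|1-\omega|+\omega r)\mu v\le\theta\mu v .$$

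As $\theta<1$, this rules out $\|z\|_v>\|y\|_v$. Hence $\|z\|_v\le\theta\|y\|_v$. Taking $y=0$ shows that $D-\sigma K$ is nonsingular. ∎

The next lemma is needed only for the exact value of the R-factor.

**Lemma 3.2.** *Suppose that $\|\Phi(x)-x^*\|\le c\|x-x^*\|$ near $x^*$, for some norm and some $c<1$. Suppose also that $\Phi(x)-x^*=T(x-x^*)+o(\|x-x^*\|)$ for a real matrix $T$. Then $R_1(\Phi,x^*)=\rho(T)$.*

**Proof.** We may assume $x^*=0$. Take $s>0$ such that $s^2$ is not an eigenvalue of the linear map $X\mapsto T^\top XT$ on real symmetric matrices. This excludes only finitely many $s$. There is then a unique real symmetric $X$ with

$$T^\top XT-s^2X=I. \tag{6}$$

The form $\varphi(x)=x^\top Xx$ satisfies

$$\varphi(\Phi(x))=s^2\varphi(x)+\|x\|_2^2+o(\|x\|^2)\ge s^2\varphi(x)$$

on a small $\|\cdot\|$-ball $S$ about $0$. Iterates starting in $S$ stay in $S$ and tend to $0$, so

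$$\varphi(x^k)\ge s^{2k}\varphi(x^0)\qquad(x^0\in S). \tag{7}$$

If $s>\rho(T)$, the solution of (6) is $X=-\sum_{j\ge0}s^{-2j-2}(T^j)^\top T^j$. It is negative definite, so (7) gives $\|x^k\|=O(s^k)$. Every sequence converging to $0$ enters $S$, and hence $R_1\le s$.

If $s<\rho(T)$, take a complex eigenvector $z$ of $T$ whose eigenvalue has modulus $\rho(T)$. By (6),

$$(\rho(T)^2-s^2)\,[\varphi(\operatorname{Re}z)+\varphi(\operatorname{Im}z)]=\|z\|_2^2>0 .$$

Thus $\varphi(x^0)>0$ for some real $x^0$, which we scale to lie in $S$. Now (7) gives $\|X\|_2\|x^k\|_2^2\ge s^{2k}\varphi(x^0)$, and hence $R_1\ge s$.

Letting $s\to\rho(T)$ proves the lemma. When $\rho(T)=0$, the upper bound suffices. ∎

**Theorem 3.3.** *Let $F(x^*)=0$. Let $F$ be Gâteaux differentiable in an open neighborhood of $x^*$, and let $F'$ and all $L_t$ be continuous at $x^*$. Suppose that $F'(x^*)$ is a nonsingular H-matrix with*

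$$\langle F'(x^*)\rangle=|D(x^*)|-|L_t(x^*)|-|U_t(x^*)|,\qquad t=1,\dots,p. \tag{8}$$

*Let $J$ be the matrix of Lemma 1.1 for $A=F'(x^*)$, and put*

$$\rho=\rho(J),\qquad \rho'=\max_{1\le t\le p}\{|1-\alpha_t|+\alpha_t\rho,\ |1-\eta_t|+\eta_t\rho\}.$$

*Assume that, for all $t$,*

$$0<\alpha_t,\eta_t<\frac2{1+\rho},\qquad0\le\beta_t\le\alpha_t,\qquad0\le\xi_t\le\eta_t,\qquad0<\gamma<\frac2{1+(\rho')^2}. \tag{9}$$

*Then the following hold.*

*(a) $x^*$ is a point of attraction of Algorithm 1, even if $l$ and $q(m,t)$ change arbitrarily with $k$.*

*(b) If $l$ and $q(m,t)$ do not change with $k$, then $R_1(\Phi,x^*)=\rho(T(x^*))<1$. If, moreover, $q(m,t)$ does not depend on $m$, then $R_1(\Phi,x^*)=\rho(H(x^*))^l$.*

**Proof.** For $0\le a<1$, the condition $0<\omega<2/(1+a)$ is equivalent to $|1-\omega|+\omega a<1$. Since $\rho<1$, (9) gives first $\rho'<1$ and then $|1-\gamma|+\gamma(\rho')^2<1$. Choose $r>\rho$ so close to $\rho$ that

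$$\theta=\max_{1\le t\le p}\{|1-\alpha_t|+\alpha_tr,\ |1-\eta_t|+\eta_tr\}<1,\qquad\kappa=|1-\gamma|+\gamma\theta^2<1 .$$

Take $v>0$ with $Jv<rv$ from Lemma 1.1, and write $\|\cdot\|=\|\cdot\|_v$. By (8) and continuity, for all $x$ near $x^*$, the matrices $F'(x)$ and $D(x)$ are nonsingular and

$$|D(x)|^{-1}\big(|L_t(x)|+|U_t(x)|\big)v\le rv,\qquad t=1,\dots,p.$$

Apply Lemma 3.1 with $(K,\tilde K,\sigma,\omega)=(U_t,L_t,\beta_t,\alpha_t)$ and with $(L_t,U_t,\xi_t,\eta_t)$. It shows that both half-sweeps are defined and that $\|P_t(x)\|,\|Q_t(x)\|\le\theta$. For $|y|\le v$, (5) then gives

$$|H_m(x)y|\le|1-\gamma|v+\gamma\sum_{t=1}^pE_t\,\theta^{2q(m,t)}v\le\kappa v .$$

Therefore $\|T(x)\|\le\kappa$, whatever $l$ and $q(m,t)$ are.

Next apply the mean value theorem to each component of $F$ on the segment from $x^*$ to $x$. Since $F'$ is continuous at $x^*$ and $F'(x)^{-1}$ is bounded near $x^*$,

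$$n(x)-x^*=F'(x)^{-1}\big[F'(x)(x-x^*)-F(x)\big]=o(\|x-x^*\|).$$

By (4),

$$\Phi(x)-x^*=T(x)(x-x^*)+(I-T(x))(n(x)-x^*). \tag{10}$$

Consequently

$$\|\Phi(x)-x^*\|\le\kappa\|x-x^*\|+2\|n(x)-x^*\|\le\frac{1+\kappa}2\|x-x^*\|$$

on a ball about $x^*$ that does not depend on $l$ or $q(m,t)$. This proves (a).

For fixed $l$ and $q(m,t)$, the matrix $T(x)$ is continuous at $x^*$. Thus (10) reads $\Phi(x)-x^*=T(x^*)(x-x^*)+o(\|x-x^*\|)$, and Lemma 3.2 gives $R_1(\Phi,x^*)=\rho(T(x^*))\le\kappa<1$. Finally, $T=H^l$ when $q(m,t)$ does not depend on $m$. This proves (b). ∎

**Remark 3.4.** Theorem 3.3 contains [13, Theorem 3.3], once two misprints there are corrected.

- The condition $F'(x^*)=0$ in [13, Lemma 3.1] should read $F(x^*)=0$, and it is needed in the theorems that follow that lemma.
- The R-factor is printed as $\rho(H(x^*))$, which is its value for $l=1$. The exponent $l$ does appear in [13, Lemma 3.1], and Example 4.1 shows that it cannot be dropped.

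The range $0<\gamma<2/(1+\rho')$ of [13] lies within (9), because $\rho'<1$. Our proof also covers mixed choices such as $\alpha_t<1<\eta_t$, which the statement in [13] allows but its two cases do not treat.

## 4 Examples

In both examples, $p=1$, $q(m,1)=1$, $\alpha_1=\eta_1=1$ and $\beta_1=\xi_1=0$. They are not used in the proof.

**Example 4.1.** Let $N=1$, $F(x)=x$ and $\gamma=1/2$. Then $P_1=Q_1=0$, $H=1/2$ and $x^{k+1}=2^{-l}x^k$. The R-factor is $2^{-l}=\rho(H)^l$, which differs from $\rho(H)$ for $l>1$.

**Example 4.2.** Let $0<a<1$ and $F(x)=(I-B)x$, where

$$B=\begin{pmatrix}0&a\\-a&0\end{pmatrix},$$

and let $L_1,U_1$ be the triangular parts of $B$. Then $\rho=\rho'=a$, $P_1=Q_1=B$ and $B^2=-a^2I$. Hence

$$x^{k+1}=[1-\gamma(1+a^2)]^l\,x^k ,$$

and $0$ is a point of attraction exactly when $0<\gamma<2/(1+(\rho')^2)$. So the bound on $\gamma$ in (9) cannot be replaced by a larger function of $\rho'$.

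## 5 Conclusions

Under the hypotheses of Theorem 3.3, local convergence of the NRNMM-USAOR method follows from the one-line estimate in Lemma 3.1 and the error identity (10). The estimate needs no triangular structure and treats all admissible parameters at once. For iteration counts that are the same in every Newton step, inequality (7) supplies both bounds for the R-factor. Beyond elementary linear algebra, the proof uses only the mean value theorem and the convergence of matrix geometric series.
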